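# Least Informative Log-Concave Distributions and Minimax Estimators of Multivariate Location in Models with a Bounded Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every dimension $m\ge2$, Fisher information for location is minimized over all log-concave densities, symmetric or not, subject to

(i) an upper bound on the generalized variance, and
(ii) a lower bound on the maximum of the density.

Shevlyakov and Lee solved this problem in the two-parameter exponential-power family. We show that their Gaussian and Laplace branches persist, with the same thresholds, while their intermediate branch is not optimal anywhere strictly between the thresholds. There the least informative density has an exponential core and a confluent hypergeometric tail. For the spherically symmetric members of the class with finite information, a signed-rank estimator has minimax asymptotic variance. In the intermediate zone, apart from at most finitely many values of the ratio of the bounds, $M$-estimators with a fixed radial score cannot reach the minimax value.

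*2020 Mathematics Subject Classification.* Primary 62F35, secondary 62H12.
*Key words and phrases.* Minimax variance, Fisher information, log-concavity, multivariate location, signed ranks.

## 1. Introduction

In minimax robust estimation an estimator is judged by its largest asymptotic variance over a class of error densities (*cf.* Huber [8]). One looks for the member of the class with the smallest Fisher information, and then for an estimator that is efficient at this member and does no worse at the others. The resulting guarantee covers only the chosen class, so the class should be as wide as possible.

For the restrictions $f(0)\ge 1/(2a)$ and $\sigma^2(f)\le\overline\sigma^2$ on the real line, Vil'chevskiy & Shevlyakov [16] found the nonparametric solution. As $\overline\sigma^2/a^2$ grows, it passes from the Gaussian density through the Weber–Hermite densities to the Laplace density.

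In $\mathbb R^m$, Shevlyakov & Lee [14, Theorem 2.1] imposed $f(0)\ge1/(2a^m)$ and the variance bound on the family $f(\mathbf x)\propto\exp(-|\mathbf x|^q/\beta^q)$, $q\ge1$. They obtained $q=2$ for $\overline\sigma^2/a^2\le\phi_1(m)$, $q=1$ for $\overline\sigma^2/a^2\ge\phi_2(m)$, and $1<q<2$ in between, where

$$\phi_1(m)=\frac{2^{2/m}}{2\pi},\qquad \phi_2(m)=\frac{m+1}{(4\pi)^{(m-1)/m}\,\Gamma^{2/m}(\frac{m+1}2)}.$$

The associated estimators are the $L_p$-norm estimators with $p=q$.

Beyond this family, each restriction is understood separately. Under a covariance bound alone the Gaussian density is least informative (*cf.* Luneva [10]). For log-concave densities with a given maximum, optimality of the Laplace density follows by the Cauchy–Schwarz inequality from the isoperimetric inequality of Milman & Rotem [12]. We know of no earlier nonparametric solution for $m\ge2$ when both restrictions are active. Some shape condition is needed there, since even among unimodal spherical densities the infimum is not attained (Section 4).

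In this paper, for $m\ge2$, we obtain

(i) the least informative density among all log-concave densities, in an affine invariant form and with all cases of equality (Theorem 2.1);

(ii) a minimax estimator for spherical errors, whose guarantee in the intermediate zone needs log-concavity only on a central ball of specified probability (Theorem 3.1);

(iii) a strict gap between the minimax variance and the best guarantee of $M$-estimators with a radial score, for all but finitely many intermediate values of $\overline\sigma^2/a^2$ (Theorem 3.2).

The log-concave class is not convex, so Huber's saddle point argument is not available. We work with the quantile transform of the radius, as in proofs of the Chernoff–Savage theorem (*cf.* Gastwirth & Wolff [4], Hallin & Paindaveine [5], Paindaveine [13]) and in McCann's displacement convexity [11]. The new steps are the construction of the extremal density and a linear differential inequality that log-concavity imposes on this transform. The signed-rank estimators we use were introduced by Hössjer & Croux [7]. For univariate minimax properties of rank estimators, see Jaeckel [9] and Collins & Wiens [3].

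## 2. Problem Statement and Main Result

Let $\mathbf x_1,\dots,\mathbf x_n$ be a sample from $f(\mathbf x-\theta)$ on $\mathbb R^m$, $m\ge2$. Throughout, densities have finite Fisher information, that is, $\sqrt f\in H^1(\mathbb R^m)$. We write $\mathbf I(f)$ for the information matrix, $I(f)$ for its trace, and $\Sigma(f)$ for the covariance matrix. The main class is

$$\mathcal F_{12}=\{f\text{ log-concave}:\ \sup f\ge 1/(2a^m),\ \det\Sigma(f)\le\overline\sigma^{2m}\}.$$

It contains the class studied in [14].

A spherical density is written as $f(r)$, $r=|\mathbf x|$, and $F$ denotes the distribution function of the radius. With the score $\psi_f=-f'/f$ we have $I(f)=\int\psi_f^2\,dF$, and we put $\sigma^2(f)=m^{-1}\int r^2dF$.

For $0\le\kappa\le1$, let $\mathcal S(\kappa)$ consist of the continuous spherical densities with $f(0)>0$ that are log-concave on an open ball about the origin of probability at least $\kappa$. The ball may be all of $\mathbb R^m$, and $\kappa=0$ means no shape restriction. Put

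$$\mathcal S_{12}(\kappa)=\{f\in\mathcal S(\kappa):\ f(0)\ge1/(2a^m),\ \sigma^2(f)\le\overline\sigma^2\}.$$

We first construct the intermediate densities. Let $U$ be Tricomi's confluent hypergeometric function [1, Chapter 13]. For $\lambda>0$ and real $\mu$ put

$$u(r)=e^{-z/2}\,U(\alpha,m/2,z),\qquad z=\frac{\sqrt\lambda\,r^2}2,\qquad \alpha=\frac m4-\frac{\mu}{8\sqrt\lambda},$$

$$W(r)=\frac{2(m-1)}r-1+\lambda r^2-\mu .$$

**Proposition 1.** *For every $R>0$ there is exactly one pair $(\lambda,\mu)$ with $\lambda>0$ such that*

$$u>0\ \text{ on }[R,\infty),\qquad -2u'(R)=u(R),\tag{2.1}$$

$$\int_0^RW(r)\,r^me^{-r}\,dr=0.\tag{2.2}$$

*This pair is continuous in $R$. The function*

$$\omega_R(r)=\begin{cases}e^{-r},&r\le R,\\ e^{-R}\,u^2(r)/u^2(R),&r>R,\end{cases}\tag{2.3}$$

*has a continuous score $\psi=-\omega_R'/\omega_R$, with $\psi=1$ on $[0,R]$, $\psi'>0$ on $[R,\infty)$, and $\psi'(r)\to\sqrt\lambda$ as $r\to\infty$. Here $\psi'(R)$ is the right derivative. In particular, $\omega_R(|\mathbf x|)$ is log-concave.*

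*Proof.* Let $\gamma_j=\int_0^Rr^je^{-r}dr$. Condition (2.2) reads

$$\mu-\lambda\gamma_{m+2}/\gamma_m=2(m-1)\gamma_{m-1}/\gamma_m-1.\tag{2.4}$$

The right side is positive, because $m\gamma_{m-1}>\gamma_m$ and $m\ge2$. Consider

$$\nu_R(\lambda)=\inf_{y\neq 0}\frac{\int_R^\infty(4y'^2+\lambda r^2y^2)r^{m-1}dr-2R^{m-1}y^2(R)}{\int_R^\infty y^2r^{m-1}dr}.$$

Since $R^{m-1}y^2(R)\le\int_R^\infty(y'^2+y^2)r^{m-1}dr$ and the potential tends to infinity, the infimum is attained by a positive ground state. It satisfies $-2y'(R)=y(R)$ and

$$-4\Big(y''+\frac{m-1}ry'\Big)+\lambda r^2y=\mu y,\qquad \mu=\nu_R(\lambda).\tag{2.5}$$

In the variable $z$, the function $e^{z/2}y$ solves Kummer's equation with parameters $\alpha,m/2$. So the square integrable solutions of the differential equation in (2.5) are the multiples of $u$. Conversely, a positive eigenfunction cannot be orthogonal to the ground state. Hence (2.1) is equivalent to $\mu=\nu_R(\lambda)$.

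The substitution $r=Rs$ shows that $R^2\nu_R(\lambda)$ is a finite infimum of affine functions of $(\lambda R^4,R)$. Therefore $\nu$ is jointly continuous. Moreover,

$$\nu_R(\lambda')-\nu_R(\lambda)\ge R^2(\lambda'-\lambda)\quad(\lambda'>\lambda),\qquad R^2>\gamma_{m+2}/\gamma_m .$$

Widely spread test functions give $\nu_R(0+)\le0$. Thus, with $\mu=\nu_R(\lambda)$, the left side of (2.4) increases strictly from a nonpositive limit to infinity. This proves existence, uniqueness and continuity.

The expansion $U\sim z^{-\alpha}$ and the identity $U'=-\alpha U(\alpha+1,m/2+1,z)$ give $\psi'\to\sqrt\lambda$. On $[R,\infty)$, equation (2.5) and its derivative take the form

$$2\psi'+\frac{2(m-1)}r\psi-\psi^2+\lambda r^2-\mu=0,\tag{2.6}$$

$$(r^{m-1}\omega_R\psi')'=r^{m-3}\omega_RH,\qquad H=(m-1)\psi-\lambda r^3.\tag{2.7}$$

In particular,

$$2\psi'(R)=-W(R).\tag{2.8}$$

No point $r_1\ge R$ can have both $\psi'(r_1)\le0$ and $H(r_1)\le0$. Indeed, then $H'(r_1)<0$. As long as $H'<0$ to the right of $r_1$, (2.7) keeps $\psi'\le0$, and this in turn keeps $H'\le-3\lambda r^2$. So $\psi'\le0$ on $[r_1,\infty)$, contradicting $\psi'\to\sqrt\lambda$.

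Suppose $\psi'(R)\le0$. Then $W(R)\ge0$. The function $W$ is convex and, by (2.2), negative somewhere in $(0,R)$. Hence $0<W'(R)=-2H(R)/R^2$, which has just been excluded. So $\psi'(R)>0$. At a first zero of $\psi'$, (2.7) would give $H\le0$, which is excluded as well. □

Let $f_R(r;\beta)$ be the density on $\mathbb R^m$ proportional to $\omega_R(r/\beta)$. The probability of its exponential core $r\le\beta R$ is

$$\kappa(R)=\gamma_{m-1}\Big/\int_0^\infty r^{m-1}\omega_R\,dr\in(0,1).$$

Let $g(r;\sigma)\propto e^{-r^2/(2\sigma^2)}$ and $L(r;\beta)\propto e^{-r/\beta}$ be the Gaussian and Laplace densities. The scale invariant functional $\sigma^2(f)\,(2f(0))^{2/m}$ equals $\phi_1(m)$ at $g$ and $\phi_2(m)$ at $L$. Denote its value at $f_R$ by $\Phi(R)$.

**Proposition 2.** *The function $\Phi$ is continuous, with $\Phi(0+)=\phi_1(m)$ and $\Phi(\infty)=\phi_2(m)$.*

*Proof.* Since $\psi\ge1$, we have $\omega_R(r)\le e^{-r}$. Dominated convergence gives the continuity and the limit at infinity.

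Let $R\to0$. By (2.4), $\mu\ge2(m-1)/R-1\to\infty$. A fixed test function supported in $(1,2)$ bounds $\nu_R(\lambda)$ from above for $R,\lambda\le1$. So $\lambda>1$ for small $R$. On the other hand, $W(R)<0$ means that

$$\lambda\,(R^2-\gamma_{m+2}/\gamma_m)<2(m-1)(\gamma_{m-1}/\gamma_m-1/R).$$

As $\gamma_j\sim R^{j+1}/(j+1)$, this gives $\lambda=O(R^{-3})$. Thus $z_R=\sqrt\lambda R^2/2$ satisfies $R^2/2\le z_R\to0$.

Put $Y(z)=U(\alpha,m/2,z)/U(\alpha,m/2,z_R)$. By (2.1), $Y>0$ on $[z_R,\infty)$ and $z_RY'(z_R)=z_R/2-R/4$. Kummer's equation is

$$(z^{m/2}e^{-z}Y')'=\alpha z^{m/2-1}e^{-z}Y.$$

Hence $z^{m/2}e^{-z}Y'$ is monotone. It vanishes at infinity, so its modulus is nonincreasing. Since $m\ge2$, we get $|Y'(z)|\le e^zz_R|Y'(z_R)|/z$ for $z\ge z_R$. For fixed $z>0$ it follows that

$$|Y(z)-1|\le e^z(z_R/2+R/4)\log(z/z_R)\to0.$$

Therefore $\omega_R(\lambda^{-1/4}s)\to e^{-s^2/2}$ for every $s\ge0$. By log-concavity, these functions are eventually bounded by $e^{-s/4}$ on $s\ge1$. Their moments converge, and so $\Phi(R)\to\phi_1(m)$. □

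Given spherical densities $f^*>0$ and $f$, put $w=(F^*)'$ and $T=F^{-1}\circ F^*$, where $F^{-1}$ is the left-continuous quantile function. The next statement expresses log-concavity in terms of $T$.

**Proposition 3.** *Let $f^*=f_R(\cdot\,;1)$, and let $f\in\mathcal S(\kappa(R))$ satisfy $f(0)\ge f^*(0)$. Put*

$$v(r)=\frac1{w(r)}\int_0^rtw(t)\,dt=r^2\int_0^1t^me^{r(1-t)}dt,\qquad 0<r\le R.$$

*Then $(T(r)-r)/v(r)$ is nondecreasing on $(0,R]$.*

*Proof.* On its ball of log-concavity $f$ is radially nonincreasing. For $r<R$, this ball carries positive mass beyond the radius $T(r)$. Hence $f$ is positive near $T(r)$, and $T$ is continuously differentiable on $(0,R)$.

First let $f(0)=f^*(0)$. For real $x$ define

$$A(x)=\int_0^1t^{m-1}e^{-xt}dt,\qquad b(x)=-A'(x)/A(x).$$

The function $A$ decreases from $\infty$ to $0$, while $e^xA(x)$ increases. The number $b(x)\in(0,1)$ is the mean of the law proportional to $t^{m-1}e^{-xt}$ on $(0,1)$. Its derivative is minus the variance of this law, so $b$ decreases.

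Fix $r<R$. For $\tau>0$ define $x(\tau)$ by $A(x(\tau))=\tau^{-m}A(r)$, and set $K(\tau)=\tau^{1-m}e^{x(\tau)-r}$. Then $x'=m/(\tau b(x))>0$ and

$$K'(\tau)=\frac{e^xA(x)}{e^rA(r)}\Big(\frac m{b(x)}-m+1\Big).$$

Both factors are positive and increasing, so $K$ is convex. Also $K(1)=1$. The identity $m\int_0^rw=rw+\int_0^rtw$ gives

$$K'(1)=m/b(r)-m+1=rv'(r)/v(r).$$

Now take $\tau=T(r)/r$ and $y=\log\big(f(0)/f(T(r))\big)$. Log-concavity gives $f(tT(r))\ge f(0)e^{-yt}$ for $0\le t\le1$. Hence $F(T(r))=F^*(r)$ implies $A(r)\ge\tau^mA(y)$, that is, $y\ge x(\tau)$. Differentiating $F(T)=F^*$, we obtain

$$T'(r)=\tau^{1-m}e^{y-r}\ge K(\tau)\ge1+K'(1)(\tau-1)=1+\frac{v'(r)}{v(r)}\,(T(r)-r).$$

This proves the assertion on $(0,R)$. It extends to $R$ by left continuity.

In general let $\rho=(f(0)/f^*(0))^{1/m}\ge1$. The case just proved applies to $\rho^{-m}f(\cdot/\rho)$, whose transform is $\rho T$. In the decomposition

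$$\frac{T-r}v=\frac1\rho\cdot\frac{\rho T-r}v+\Big(1-\frac1\rho\Big)\frac{-r}{v}$$

both terms are nondecreasing. □

For $J\in L^2(0,1)$ define the cross-information

$$C(J,f)=\int J(F)\,\psi_f\,dF.$$

Given $f^*$, put $J^*=\psi_{f^*}\circ(F^*)^{-1}$ and $I^*=I(f^*)$. Then $C(J^*,f^*)=\int_0^1J^{*2}=I^*$.

**Proposition 4.** *Suppose that one of the following holds:*

(i) *$f^*=g(\cdot\,;\sigma)$, $f\in\mathcal S(0)$ and $\sigma^2(f)\le\sigma^2$;*

(ii) *$f^*=f_R(\cdot\,;\beta)$, $f\in\mathcal S(\kappa(R))$, $\sigma^2(f)\le\sigma^2(f^*)$ and $f(0)\ge f^*(0)$;*

(iii) *$f^*=L(\cdot\,;\beta)$, $f\in\mathcal S(1)$ and $f(0)\ge f^*(0)$.*

*Then $C(J^*,f)>I^*$ and $I(f)>I^*$, unless $f=f^*$.*

Case (i) is the multivariate Chernoff–Savage inequality [5, 13], and case (iii) is contained in [12]. We include them because they share the proof of the new case (ii).

*Proof.* By the Cauchy–Schwarz inequality $I(f)\ge C^2(J^*,f)/I^*$, so it suffices to treat $C$. Rescale so that $\sigma=1$ or $\beta=1$. Write $\psi=\psi_{f^*}$, $h=F'$ and $d(r)=T(r)-r$.

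We have $\psi_fh=-h'+(m-1)h/r$. Integrate by parts with $\min(J^*,k)$ in place of $J^*$. There are no boundary terms, since $h(0)=0$ and $h\to0$ along a sequence tending to infinity. Let $k\to\infty$, using dominated convergence on the left and monotone convergence on the right. This gives

$$C(J^*,f)=\int\Big[J^{*\prime}(F)\,h+\frac{(m-1)J^*(F)}r\Big]dF=\int_0^\infty\Big[\frac{\psi'}{T'}+\frac{(m-1)\psi}T\Big]w\,dr.\tag{2.9}$$

The second equality holds because $T$ carries $F^*$ to $F$ and $h(T)T'=w$ almost everywhere. For $T(r)=r$ the right side equals $I^*$.

In case (iii), $\log f-\log f^*$ is concave in $r$ and nonnegative at $0$. So $\{f\ge f^*\}$ is an interval starting at $0$, whence $F\ge F^*$ and $T(r)\le r$. As $\psi\equiv1$, the assertion follows from (2.9).

In case (ii), the tangent inequalities $1/T'\ge1-d'$ and $1/T\ge1/r-d/r^2$ give

$$C(J^*,f)-I^*\ge-\int_R^\infty Gd'\,dr-(m-1)\int_0^\infty\frac{\psi\,d}{r^2}\,w\,dr,\qquad G=w\psi'.\tag{2.10}$$

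The last integral converges, since $d=O(r)$ at $0$ and $d\in L^2(w)$. Because $T$ is nondecreasing and $G\ge0$, for every $M>R$ we have

$$\int_R^MGT'\,dr\le G(M)T(M)-G(R)T(R)-\int_R^MG'T\,dr,$$

even if $T$ has jumps. For the function $r$ in place of $T$ this is an equality. Subtract the two relations and let $M\to\infty$ along a sequence on which $Gd\to0$. Such a sequence exists because $\psi'$ is bounded and $wd$ is integrable. We obtain

$$-\int_R^\infty Gd'\,dr\ge G(R)d(R)+\int_R^\infty G'd\,dr .$$

By (2.7), $G'=\big((m-1)\psi/r^2-\lambda r\big)w$. Substituting this and (2.8) into (2.10), we find

$$C(J^*,f)-I^*\ge\Lambda(d)-\lambda\int_0^\infty r\,d(r)\,w\,dr,\tag{2.11}$$

where

$$2\Lambda(d)=\int_0^RW'(r)\,d(r)\,w\,dr-W(R)\,d(R)\,w(R).$$

We claim that $\Lambda(d)\ge0$. Since $(vw)'=rw$, integration by parts and (2.2) give $\Lambda(v)=0$. The function $W'$ is increasing and is negative near $0$. Let $r_0$ be its zero in $(0,R)$, or $r_0=R$ if there is none. By Proposition 3, the function $\tilde d=d-v\,d(r_0)/v(r_0)$ is nonpositive on $(0,r_0]$ and nonnegative on $[r_0,R]$. As $W(R)<0$, it follows that $\Lambda(d)=\Lambda(\tilde d)\ge0$.

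Finally, $-2rd=d^2+r^2-T^2$, and the variance restriction says that $\int T^2w\le\int r^2w$. Hence

$$C(J^*,f)\ge I^*+\frac\lambda2\int_0^\infty(T(r)-r)^2\,w\,dr,\tag{2.12}$$

which proves case (ii).

In case (i) the same computation applies with $R=0$, $\psi=r$, $\lambda=1$ and $G=w$. The term $\Lambda$ is then absent. □

**Theorem 2.1.** *Let $m\ge2$. The function $\Phi$ is an increasing bijection of $(0,\infty)$ onto $(\phi_1(m),\phi_2(m))$. Define*

$$f^*(r)=\begin{cases}g(r;\overline\sigma),&\text{for }\ \overline\sigma^2/a^2\le\phi_1(m),\\ f_R(r;\beta),&\text{for }\ \phi_1(m)<\overline\sigma^2/a^2<\phi_2(m),\\ L(r;\beta),&\text{for }\ \overline\sigma^2/a^2\ge\phi_2(m),\end{cases}\tag{2.13}$$

*where $R$ solves $\Phi(R)=\overline\sigma^2/a^2$ and $\beta$ is fixed by $f^*(0)=1/(2a^m)$. Let $\kappa^*$ equal $0$, $\kappa(R)$ and $1$ in the three cases, respectively. Then $f^*\in\mathcal F_{12}$, and*

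$$\det\mathbf I(f)\ge\det\mathbf I(f^*)=(I^*/m)^m\qquad\text{for all }f\in\mathcal F_{12}.\tag{2.14}$$

*Equality holds exactly for the images of $f^*$ under volume-preserving affine maps. Moreover, $f^*$ is the unique minimizer of $I$ in $\mathcal S_{12}(\kappa)$ for every $\kappa\in[\kappa^*,1]$.*

*Proof.* If $\Phi(R)=\Phi(R')$, scale $f_R$ and $f_{R'}$ to have the same central value and variance. Proposition 4, applied in both directions, shows that they coincide. Now $R$ is the total decrease of $\log f_R$ over the maximal interval on which its score is constant, so $R=R'$. Together with Proposition 2, this proves the first assertion.

The definitions of $\phi_1$, $\phi_2$ and $\Phi$ show that $f^*$ belongs to $\mathcal F_{12}$ and to $\mathcal S_{12}(1)$. The last assertion is then Proposition 4.

For $f\in\mathcal F_{12}$, let $f^\#$ be its symmetric decreasing rearrangement. We use the following standard facts (*cf.* Baernstein [2], Milman & Rotem [12]).

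- The density $f^\#$ is log-concave, and $f^\#(0)=\sup f$.
- Rearrangement does not increase $I(f)$ or $\int|\nabla f|$ (the Pólya–Szegő inequalities).
- Rearrangement strictly decreases $\int|\mathbf x|^2f$, unless $f=f^\#$ almost everywhere.

Volume-preserving affine maps change neither $f^\#$ nor the determinants of $\Sigma(f)$ and $\mathbf I(f)$. Choose such an image $f_1$ of $f$ with mean zero and scalar covariance matrix, and another image $f_2$ with scalar information matrix. Then

$$\sigma^2(f^\#)\le\frac1m\int|\mathbf x|^2f_1=(\det\Sigma(f))^{1/m}\le\overline\sigma^2.\tag{2.15}$$

So $f^\#\in\mathcal S_{12}(1)$, and

$$m\,(\det\mathbf I(f))^{1/m}=I(f_2)\ge I(f^\#)\ge I^*.$$

This proves (2.14), and equality forces $f^\#=f^*$.

In the first two branches $\sigma^2(f^*)=\overline\sigma^2$. Thus equality holds throughout (2.15), and $f_1=f^*$.

In the third branch, equality in (2.14) gives

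$$1/\beta=I(f_2)^{1/2}\ge\int|\nabla f_2|\ge\int|\nabla f^*|=1/\beta.$$

Equality in the Cauchy–Schwarz step means that $|\nabla f_2|=f_2/\beta$ almost everywhere. Hence $\log(f_2+\varepsilon)$ is $1/\beta$-Lipschitz for each $\varepsilon>0$. If $\mathbf x_0$ is a maximum point of $f_2$, it follows that $f_2(\mathbf x)\ge f^*(|\mathbf x-\mathbf x_0|)$. Both sides integrate to one, so they are equal. □

**Corollary 2.1.** *For $f\in\mathcal F_{12}$ we have $I(f)\ge I^*$, with equality only for translates of $f^*$. If $\phi_1(m)<\overline\sigma^2/a^2<\phi_2(m)$, every exponential-power density in $\mathcal F_{12}$, including the solution of [14], has information strictly larger than $I^*$.*

*Proof.* Apply the arithmetic–geometric mean inequality to the eigenvalues of $\mathbf I(f)$. Equality requires a scalar matrix, so the affine map in Theorem 2.1 must be an isometry. The score of $f_R$ is constant near zero and unbounded, so it is not proportional to a power of $r$. □

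## 3. Minimax robust procedure

Let $f^*$ be given by (2.13). Its rank score $J^*$ is positive and nondecreasing. Consider the following estimator of the type introduced in [7].

(i) Order the distances $|\mathbf x_i-\theta|$ as $r_{(1)}(\theta)\le\dots\le r_{(n)}(\theta)$.

(ii) Take for $\widehat\theta$ a measurable minimizer of

$$D_n(\theta)=\sum_{i=1}^nJ^*\Big(\frac i{n+1}\Big)\,r_{(i)}(\theta).$$

The function $D_n$ is convex, being the maximum over all permutations of weighted sums of the distances. In the Laplace branch $\widehat\theta$ is the $L_1$-norm estimator. Put

$$V(J,f)=m\int_0^1J^2\Big/C^2(J,f).$$

**Theorem 3.1.** *For every $f\in\mathcal S_{12}(\kappa^*)$, the vector $\sqrt n(\widehat\theta-\theta)$ is asymptotically normal with mean zero and covariance matrix $V(J^*,f)\,\mathrm{Id}$. For all such $f$ and all nonzero $J\in L^2(0,1)$,*

$$V(J^*,f)\le V(J^*,f^*)=m/I^*\le V(J,f^*).$$

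*The first inequality is strict for $f\ne f^*$.*

*Proof.* The inequalities follow from Proposition 4 and the Cauchy–Schwarz inequality. Asymptotic normality of such estimators goes back to [7]; we verify it under our assumptions. Take the true parameter to be $0$, and write $C=C(J^*,f)>0$.

Let $S_n(\theta)=-n^{-1/2}\nabla D_n(\theta)$, which exists almost surely for each fixed $\theta$. Let $\xi(\mathbf x)=J^*(F(|\mathbf x|))\,\mathbf x/|\mathbf x|$. When $\theta$ is the true parameter, the directions of $\mathbf x_i-\theta$ are independent, uniform, and independent of the radii $r_i$. Hence, with $N_1$ the rank of $r_1$,

$$\mathsf E_\theta\Big|S_n(\theta)-n^{-1/2}\sum_i\xi(\mathbf x_i-\theta)\Big|^2=\mathsf E\Big[J^*\Big(\frac{N_1}{n+1}\Big)-J^*(F(r_1))\Big]^2\to0.\tag{3.1}$$

The limit holds because the difference tends to zero in probability and the second moments of both terms tend to $I^*$.

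Fix $\mathbf t\in\mathbb R^m$ and put $\theta_n=\mathbf t/\sqrt n$. Choose odd, smooth, compactly supported fields $\xi_k\to\xi$ in $L^2(f)$, and set $Z_{nk}(\theta)=n^{-1/2}\sum_i\xi_k(\mathbf x_i-\theta)$.

By (3.1), $S_n(\theta_n)-Z_{nk}(\theta_n)$ tends to zero in probability under $\theta_n$, as $n\to\infty$ and then $k\to\infty$. Finite Fisher information makes the laws of the sample under $\theta_n$ and under $0$ mutually contiguous [15, Chapters 6–7]. So the same convergence holds under $0$. By Taylor's formula and the law of large numbers,

$$Z_{nk}(\theta_n)-Z_{nk}(0)\to-\Big(\int D\xi_k\,f\Big)\mathbf t=\Big(\int\xi_k\,\nabla f^{\top}\Big)\mathbf t .$$

The last expression tends to $-(C/m)\mathbf t$ as $k\to\infty$. Therefore $S_n(\theta_n)=S_n(0)-(C/m)\mathbf t+o_P(1)$.

The derivative of $D_n$ along a segment is monotone, so upper and lower Riemann sums give

$$D_n(\mathbf t/\sqrt n)-D_n(0)=-\mathbf t^\top S_n(0)+\frac C{2m}|\mathbf t|^2+o_P(1).$$

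By (3.1), $S_n(0)$ converges in law to $N(0,(I^*/m)\mathrm{Id})$. Minimizers of convex random functions with such a pointwise expansion differ by $o_P(1)$ from the minimizer of the quadratic part (*cf.* Hjort & Pollard [6]). Thus $\sqrt n\,\widehat\theta=(m/C)S_n(0)+o_P(1)$. □

By the convolution theorem [15, Chapter 8], the asymptotic covariance matrix of any regular estimator at $f^*$ is at least $(m/I^*)\mathrm{Id}$. So $\widehat\theta$ is minimax among all regular estimators over $\mathcal S_{12}(\kappa)$, for each $\kappa\in[\kappa^*,1]$.

We now turn to $M$-estimators, defined by $\sum_i\eta(|\mathbf x_i-\theta|)(\mathbf x_i-\theta)/|\mathbf x_i-\theta|=0$ with a fixed radial score $\eta$. Their asymptotic variance functional is

$$V_M(\eta,f)=m\int\eta^2dF\Big/\Big(\int\eta\,\psi_f\,dF\Big)^2.$$

It is taken to be infinite if $\eta\notin L^2(F)$ or the denominator vanishes.

In the intermediate zone the Cauchy–Schwarz inequality gives $V_M(r^{p-1},f^*)>m/I^*$ for all $p\ge1$. So no $L_p$-norm estimator is minimax there. Other scores fail as well.

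**Theorem 3.2.** *For each $m\ge2$ and all but finitely many values of $\overline\sigma^2/a^2$ in $(\phi_1(m),\phi_2(m))$,*

$$\inf_\eta\ \sup_{f\in\mathcal S_{12}(1)}V_M(\eta,f)>m/I^*.$$

*Proof.* Take $\beta=1$ and $\psi=\psi_{f^*}$. We first show that $1,r^2,\psi^2$ are linearly independent on $(R,\infty)$ for all but finitely many $R$.

Suppose $\psi^2=c_0+c_1r^2$ there. Then $c_1=\lambda$, and (2.6) makes $\psi'+(m-1)\psi/r$ constant. So $\psi=\sqrt\lambda\,r+c_2r^{1-m}$, and squaring shows that $c_2=0$. Hence $\sqrt\lambda=1/R$ and $\mu=2m/R$, and (2.2) becomes

$$Z(R):=2(m-1)\gamma_{m-1}-(1+2m/R)\gamma_m+\gamma_{m+2}/R^2=0.$$

The function $Z$ is analytic on $(0,\infty)$, and $Z(R)\sim-2R^m/(m(m+1))$ as $R\to0$. As $R\to\infty$, we have $Z\to(m-2)(m-1)!$ for $m>2$, and $RZ\to-8$ for $m=2$. So $Z$ has finitely many zeros. We exclude these values of $R$.

By independence, there are smooth functions $\chi_1,\chi_2,\chi_3$, compactly supported in $(R,\infty)$, such that the vectors $\int(1,r^2,\psi^2)\chi_j\,dF^*$ form a basis of $\mathbb R^3$. The implicit function theorem provides $t_j(\varepsilon)=O(\varepsilon)$ for which

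$$f_\varepsilon=f^*\exp\Big(\varepsilon\min(r,R)+\sum_jt_j(\varepsilon)\chi_j\Big)$$

gives the same integrals to $1$, $r^2$ and $\psi^2$ as $f^*$ does. Also $f_\varepsilon(0)=f^*(0)$.

The score of $f_\varepsilon$ is $\psi-\varepsilon\mathbf 1_{\{r<R\}}-\sum_jt_j\chi_j'$. For small $\varepsilon>0$ it is positive and nondecreasing, because $\psi'$ has a positive minimum on the supports of the $\chi_j$. Hence $f_\varepsilon\in\mathcal S_{12}(1)$.

Integration by parts and (2.6) give

$$2\int\psi\,\psi_{f_\varepsilon}dF_\varepsilon=\int\big(W\mathbf 1_{\{r<R\}}+\psi^2-\lambda r^2+\mu\big)dF_\varepsilon=2I^*+\int_0^RW(r)\,\frac{e^{\varepsilon r}-1}r\,r\,w\,dr.$$

The convex function $W$ has $W(0+)=\infty$ and $W(R)<0$. So it changes sign exactly once in $(0,R)$, from plus to minus. The factor $(e^{\varepsilon r}-1)/r$ is strictly increasing, and $\int_0^RWrw\,dr=0$. The last integral in the display is therefore negative. Thus we can fix a small $\varepsilon>0$ with $V_M(\psi,f_\varepsilon)>m/I^*$.

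If the theorem were false, there would be scores $\eta_k$ with $\limsup V_M(\eta_k,f)\le m/I^*$ for both $f=f^*$ and $f=f_\varepsilon$. Normalize them by $\int\eta_k^2dF^*=I^*$ and $\int\eta_k\psi\,dF^*>0$. The bound at $f^*$ forces $\eta_k\to\psi$ in $L^2(F^*)$. Since $f_\varepsilon/f^*$ is bounded, the convergence also holds in $L^2(F_\varepsilon)$. Then $V_M(\eta_k,f_\varepsilon)\to V_M(\psi,f_\varepsilon)>m/I^*$, a contradiction. □

## 4. Concluding remarks

Log-concavity cannot be replaced by unimodality, because a point has zero capacity when $m\ge2$. To see this, let

$$\zeta_k(r)=\min\{1,\max\{0,-k^{-1}\log r\}\},\qquad\zeta_k(0)=1.$$

Then $\int\zeta_k'^2r^{m-1}dr\le1/k$, and $\zeta_k\to0$ in $H^1(\mathbb R^m)$. For $s<\overline\sigma$, normalize $\big(\sqrt{g(r;s)}+a^{-m/2}\zeta_k(r)\big)^2$ to a density. This density is continuous and decreasing in $r$, and it satisfies both restrictions for large $k$. Its information tends to $m/s^2$.

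The infimum over unimodal spherical densities is therefore the Cramér–Rao bound $m/\overline\sigma^2$, whatever the value of $a$. Only $g(\cdot\,;\overline\sigma)$ can attain this bound, and it violates the central restriction when $\overline\sigma^2/a^2>\phi_1(m)$. In that range the unimodal class has no least informative member.

In the intermediate zone, however, the shape condition is needed only near the center. The guarantee of Theorem 3.1 holds as soon as a central ball of probability $\kappa(R)<1$ is log-concave. Outside this ball the density may be multimodal or have polynomial tails, provided the variance bound holds and the information is finite.

The information bound (2.14) requires no symmetry. The results of Section 3 concern spherical errors and known bounds $a$ and $\overline\sigma$; we make no claim about the estimator outside that setting.
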